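\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Conditions List}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hW}{\widehat W}

\title{\Large\bf A Short Proof of the Oracle Property for Doubly Robust
Feature Selection with Mean and Variance Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the doubly robust strong oracle
property of Insolia, Chiaromonte, Li and Riani (2021). One lemma, applied
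twice, recovers the active features and both kinds of outliers. Its proof
flattens the penalty near zero and takes a global minimum, so no nonlinear
equation has to be solved and no second-order condition has to be checked. One
Gaussian inequality then controls the bias and the mean squared error of the
refit. The conditions on the curvature of the penalty and on the size of the
mean shifts are not needed. The original statement does need repair: its
hypotheses cannot hold when a variance-inflation outlier is present, and two
of its assertions can fail when none is. We give counterexamples and prove the
corrected theorem, under conditions that admit both kinds of outliers.
\end{abstract}

\noindent{\it Keywords:} Local minimizers; Mean-shift outliers; Nonconvex
penalties; Oracle property; Variance-inflation outliers.

\section{Introduction}

A regression with many candidate features can go wrong through its columns,
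most of which may be irrelevant, and through its rows, some of which may be
contaminated. An oracle property says that a procedure can do as well as if
the relevant columns and the contaminated rows were known.

Contamination is commonly described in one of two ways \citep{beckman1983}. In
the \emph{mean-shift outlier model} (MSOM) an outlying error has non-zero mean,
and the unit should be discarded. In the \emph{variance-inflation outlier
model} (VIOM) it has a larger variance, and the unit should receive less
weight. \citet{insolia2021} treat both at once in high dimensions. They select
features and MSOM outliers, then select VIOM outliers, and then refit by
weighted least squares. Their main result, Theorem~3, states that the refit is
asymptotically unbiased, has the oracle mean squared error (MSE) up to a
remainder, and is asymptotically normal.

Their proof, the only one we know of, imports its selection part from three
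earlier results: the fixed-effects and the random-effects theorems of
\citet{fanli2012}, and a recovery theorem for $L_0$-constrained regression
\citep{insolia2020}. Our proof uses none of them. It rests on three
observations: (i) the two selection steps are instances of one penalized least
squares problem; (ii) after the penalty is flattened near zero, a global
minimizer on the true support is the local minimizer we need; (iii) a saturated
$L_0$-constraint locally fixes the set of trimmed units, so different sets
never have to be compared.

We prove the theorem in a corrected form. If a VIOM outlier is present, the
printed hypotheses are contradictory (Proposition~\ref{prop:void}). We do not
count this as a proof, and we replace the VIOM conditions by ones that can be
met. If none is present, the printed theorem is false in two places: the
leading term of the MSE has a spurious divisor, and the bias bound need not
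tend to zero without a growth condition. We correct both, and make explicit
some conventions that the original leaves implicit. The class of penalties, the
exponential growth of the dimension and the constants in the remainders are
retained.

Section~\ref{sec:background} describes the earlier work on which we draw.
Section~\ref{sec:proposal} states the results, following the three steps of
the procedure. Section~\ref{sec:examples} explains the corrections through
counterexamples, and Section~\ref{sec:final} concludes. Appendix~A contains the
proofs, and Appendix~B compares our hypotheses with the printed ones.

\section{Background}\label{sec:background}

\subsection{Outlier Detection}

Giving each unit its own shift parameter turns MSOM detection into feature
selection \citep{she2011}. Bounding the number of non-zero shifts amounts to
trimming \citep{alfons2013}, and \citet{insolia2020} study the global optimum
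when the number of features is bounded too. The VIOM was analyzed by
\citet{cook1982} through maximum likelihood and by \citet{thompson1985} through
restricted maximum likelihood (REMLE). It corresponds to giving each outlying
unit its own random effect.

\subsection{Feature Selection and Refitting}

For concave penalties such as SCAD \citep{fanli2001}, the usual route to a
strict local minimizer is due to \citet{lvfan2009} and \citet{fanlv2011}. One
solves the stationarity equations on the true support, checks that the
curvature of the loss exceeds that of the penalty, and bounds the gradient off
the support. \citet{fanli2012} obtain results of this kind for mixed models. We
keep the last of these three stages, which also appears in the primal--dual
witness method \citep{wainwright2009,loh2017}, and replace the first two by the
flattening argument. Strictness then comes from almost sure uniqueness of a
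global minimizer. Such uniqueness is known in greater generality
\citep{cox2020}; we include the classical argument by convex conjugation.
Writing a ridge term as extra observations is also standard \citep{zou2005}.

To analyze the refit we compare it with the oracle fit on the event that
selection fails, as \citet{liuyu2013} and \citet{insolia2021} do. The MSE
remainder of the former involves the square root of the failure probability.
The latter obtain a linear remainder, but they compute moments given the
selected model as if it were independent of the errors. A standard combination
of Jensen's inequality with a moment generating function accounts for the
dependence.

\section{Our Proposal}\label{sec:proposal}

Let $X$ be a fixed $n\times p$ matrix, and let
\begin{equation}\label{eq:model}
 y=X\beta_0+\phi_0+\gamma+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).
\end{equation}
The fixed vectors $\beta_0$ and $\phi_0$ have supports $\cS_\beta$ and
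$\cS_\phi$, of sizes $p_0\ge1$ and $m_M$. The random vector $\gamma$ vanishes
outside a set $\cS_\gamma$ of size $m_V$, disjoint from $\cS_\phi$. On that set
its entries are $N(0,\sigma^2\omega_i)$ with $\omega_i>0$, independent of each
other and of $\epsilon$. Put $\omega_i=0$ elsewhere, $v_i=1+\omega_i$ and
$\cS=(\cS_\beta,\cS_\phi,\cS_\gamma)$.

Write $\cH=\cS_\phi^c$ and $h=n-m_M$. Let $X_\cH$ consist of the rows in $\cH$,
and split it into the active columns $X_1$ and the inactive columns $X_2$. Set
\[
 V=\diag(v_i)_{i\in\cH},\qquad W=V^{-1},\qquad \Sigma_X=X_1^TWX_1 .
\]
Limits are taken as $h\to\infty$, with $\sigma$, $c\in(0,1)$ and $C\ge1$ fixed.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum,
$\Lambda_{\min}$ and $\Lambda_{\max}$ are the extreme eigenvalues, and
$\preceq$ is the semidefinite order. Conditions on empty matrices are void.

\begin{condition}[Penalty function]\label{c1}
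$R_\lambda$ is continuous, non-decreasing and concave on $[0,\infty)$ and
differentiable on $(0,\infty)$, with $R_\lambda(0)=0$ and
$R_\lambda'(0+)=\lambda>0$.
\end{condition}

\noindent
This covers the lasso, SCAD and the minimax concave penalty. Both selection
steps follow from the next lemma.

\begin{lemma}[Support recovery]\label{lem}
Let $\rho$ be a positive multiple of $R_\lambda$. Let $Z=[Z_1,Z_2]$ be a fixed
matrix such that $G=Z_1^TZ_1$ is invertible and the $q$ columns of $Z_2$ have
length at most $\ell$. Let $z=Z_1\theta+\xi$, where $\theta$ may be random and
$\xi$ is centered Gaussian with covariance $\preceq s^2I$. Assume that
$\widetilde\theta=G^{-1}Z_1^Tz$ has a density. Fix $d>0$, put
\[
 r=\|G^{-1}\|_\infty\,\rho'(d),\qquad
 \nu=\rho'(0+)-\|Z_2^TZ_1G^{-1}\|_\infty\,\rho'(d),
\]
and assume $\nu>0$. The following holds outside an event of probability at most
$2q\exp\{-\nu^2/(2s^2\ell^2)\}$. If $\min_j|\widetilde\theta_j|>d+r$, then
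\[
 Q(t)=\tfrac12\|z-Zt\|_2^2+\sum_j\rho(|t_j|)
\]
has a strict local minimizer $(\widehat u,0)$ with
$\|\widehat u-\widetilde\theta\|_\infty\le r$. In particular, its support is
exactly the first block.
\end{lemma}

\subsection{Step 1: Feature Selection and MSOM Detection}

Given a positive diagonal proxy $\cM_R$ for the weights, the first step
minimizes
\begin{equation}\label{eq:step1}
 \tfrac12(y-X\beta-\phi)^T\cM_R(y-X\beta-\phi)
 +(n-k_n)\sum_{j=1}^pR_{\lambda_1}(|\beta_j|)
\end{equation}
over the pairs $(\beta,\phi)$ with $\|\phi\|_0\le k_n$. The supports of the
solution are $\hS_\beta$ and $\hS_\phi$. Let $M$ be the restriction of $\cM_R$
to $\cH$, and put $G_1=X_1^TMX_1$ and $s_1=\min_{j\in\cS_\beta}|\beta_{0,j}|$.

\begin{condition}[Fixed effects]\label{c2}
For constants $\tau\in(0,1/2)$ and $\eta\in(2\tau,1]$, and with
$r_h=h^{-\tau}(\log h)^{3/4}$:
\begin{enumerate}
\item[A.] \underline{Signal and dimension}:
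 $s_1h^\tau(\log h)^{-3/2}\to\infty$, $h\lambda_1^2\to\infty$ and
 $\log p=o(h\lambda_1^2)$.
\item[B.] \underline{Design}: $\Lambda_{\min}(\Sigma_X)\ge ch^\eta$, the
 columns of $X_2$ have squared length at most $Ch$, and
 \[
 h\|G_1^{-1}\|_\infty R'_{\lambda_1}(s_1/2)\le r_h,\qquad
 \|X_2^TMX_1G_1^{-1}\|_\infty R'_{\lambda_1}(s_1/2)\le(1-c)\lambda_1 .
 \]
\item[C.] \underline{Proxy matrix}: $W/(C\log h)\preceq M\preceq CW$.
\end{enumerate}
\end{condition}

\noindent
These are among the original hypotheses, read with the conventions of
Appendix~B.1. Nothing is asked of $\phi_0$ or of the rows of $X$ in $\cS_\phi$.
Below, $\kappa>0$ is a small constant depending only on $c$, $C$ and $\sigma$.

\begin{theorem}[Features and MSOM outliers]\label{t1}
Assume lists~\ref{c1} and~\ref{c2} and take $k_n=m_M$. For large $h$, outside
an event of probability at most
\[
 \pi_1=\exp(-h^{\eta-2\tau})+\exp(-\kappa h\lambda_1^2)\to0,
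\]
problem \eqref{eq:step1} has a strict local minimizer
$(\check\beta,\check\phi)$ with supports $\cS_\beta$ and $\cS_\phi$ and with
$\|\check\beta-\beta_0\|_\infty\le2r_h$.
\end{theorem}

\subsection{Step 2: VIOM Detection}

Let $P_{\bar x}$ be the orthogonal projection onto the vectors that vanish on
$\hS_\phi$ and are orthogonal to the columns of $X$ in $\hS_\beta$. Given a
proxy $\cM_\gamma=\diag(\mu_i)$ with $\mu_i>0$, the second step minimizes
\begin{equation}\label{eq:step2}
 (y-g)^TP_{\bar x}(y-g)+g^T\cM_\gamma^{-1}g
 +(n-k_n)\sum_{i\notin\hS_\phi}R_{\lambda_2}(|g_i|)
\end{equation}
over $g\in\mathbb R^n$. The support of the solution is $\hS_\gamma$.

When Step~1 is correct, $P_{\bar x}$ equals $P=I_h-X_1(X_1^TX_1)^{-1}X_1^T$ on
$\cH\times\cH$ and is zero elsewhere. Write $J=\cS_\gamma$ and
$J'=\cH\setminus J$. Condition~3(A) of \citet{insolia2021} requires
$\Lambda_{\min}(h^{-1}P_{JJ})\ge c_3$ for a constant $c_3>0$. A principal
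submatrix of an orthogonal projection has no eigenvalue above one, which gives
the following.

\begin{proposition}[Scope of the printed hypotheses]\label{prop:void}
For $h>1/c_3$, that condition can hold only if $m_V=0$.
\end{proposition}

\noindent
We therefore remove the factor $h^{-1}$ and use the list below, in which
$T=P_{JJ}+\diag(\mu_i^{-1})_{i\in J}$.

\begin{condition}[Random effects]\label{c3}
For some $b>0$, which may depend on $h$:
\begin{enumerate}
\item[A.] \underline{Design}: $\Lambda_{\min}(P_{JJ})\ge c$, and
 \[
 h\|T^{-1}\|_\infty R'_{\lambda_2}(b/2)\le b,\qquad
 \|P_{J'J}T^{-1}\|_\infty R'_{\lambda_2}(b/2)\le(1-c)\lambda_2 .
 \]
\item[B.] \underline{VIOM strength and tuning}:
 $b\sum_{i\in J}\omega_i^{-1/2}\to0$ and $\log h=o(h^2\lambda_2^2)$.
\item[C.] \underline{Proxy matrix}: $\mu_i\ge\max(\omega_i,c)$ for $i\in\cH$.
\end{enumerate}
\end{condition}

\noindent
If $m_V=0$, the original conditions give $\cM_\gamma=I_n$, and this list holds
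with $\lambda_2=1$. It therefore excludes no case covered by the printed
theorem. Appendix~B.1 gives an example with many outliers of both kinds.

\begin{theorem}[VIOM outliers]\label{t2}
Assume lists~\ref{c1}--\ref{c3}, and form \eqref{eq:step2} with $k_n=m_M$ and
the true sets $\cS_\beta$ and $\cS_\phi$. For large $h$, it has a strict local
minimizer with support $\cS_\gamma$, outside an event of probability at most
\[
 \pi_2=\kappa^{-1}b\sum_{i\in J}\omega_i^{-1/2}
 +\exp(-\kappa h^2\lambda_2^2)\to0 .
\]
\end{theorem}

\subsection{Step 3: Weighted Refit}

On the events where Theorems~\ref{t1} and~\ref{t2} provide their minimizers,
let $\hS=(\hS_\beta,\hS_\phi,\hS_\gamma)$ consist of their supports. Elsewhere
$\hS$ may be any measurable choice with $\hS_\phi=\cS_\phi$. (The original
proof also leaves the mean shifts out of every refit.) The final estimator
vanishes off $\hS_\beta$, and on $\hS_\beta$ it is
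\[
 \hb=(X_{\hS_\beta}^T\hW X_{\hS_\beta})^+X_{\hS_\beta}^T\hW y ,
\]
where $+$ denotes the Moore--Penrose inverse. The diagonal matrix $\hW$ has
entries $0$ on $\hS_\phi$, entries in $[0,1]$ on $\hS_\gamma$, and entries $1$
elsewhere. As in the original proof, the VIOM weights are $1/v_i$ when
$\hS=\cS$. This is no restriction if $m_V=0$; see Appendix~B.2 for estimated
weights. When $\hS\ne\cS$ they may depend on the data in any way.

\begin{definition}[Doubly robust strong oracle property]
The oracle estimator $\hb^{\,o}$ equals $\Sigma_X^{-1}X_1^TWy_\cH$ on
$\cS_\beta$ and zero elsewhere. The procedure has the doubly robust strong
oracle property if $\Pr(\hS=\cS,\ \hb=\hb^{\,o})\to1$.
\end{definition}

\noindent
Let $\lambda_M$ be the supremum of
$\Lambda_{\max}\{(X_{\hS_\beta}^T\hW X_{\hS_\beta})^+\}$ over the possible
selections, and let $\lambda_{M_s}=\Lambda_{\max}(\Sigma_X^{-1})\le\lambda_M$
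be its value at the true one. Put $\pi=\Pr(\hS\ne\cS)$, $\bar v=\max_iv_i$, and
\[
 K=\|X_\cH\beta_0\|_2^2+\sigma^2\tr(V),\qquad
 K_\pi=\Bigl\{\sqrt K+\sigma\sqrt{2\bar v\log(1/\pi)}\Bigr\}^2 ,
\]
with $\pi K_\pi=0$ if $\pi=0$. If $m_V=0$, and hence whenever the printed
hypotheses hold, $K$ is the quantity
$\|\hW^{1/2}X\beta_0\|_2^2+\sigma^2\tr(\hW)$ of the original theorem, evaluated
at the true model.

\begin{theorem}[Doubly robust strong oracle property]\label{t3}
Under lists~\ref{c1}--\ref{c3} with $k_n=m_M$, the procedure has the doubly
robust strong oracle property. For large $h$ we have $\pi\le\pi_1+\pi_2$ and:
\begin{enumerate}
\item Asymptotic unbiasedness:
 \[
 \|E\hb-\beta_0\|_2^2\le4\pi^2\lambda_MK_\pi
 \le2\pi\bigl(\|\beta_0\|_2^2+\lambda_MK\bigr).
 \]
 The right-hand side tends to zero if and only if $\pi\lambda_MK\to0$.
\item Optimal MSE:
 \[
 E\|\hb-\beta_0\|_2^2\le\sigma^2\tr(\Sigma_X^{-1})
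 +2\pi(\lambda_M+\lambda_{M_s})K_\pi .
 \]
 Here $K_\pi$ can be replaced by $K$ if $12\bar vK\log(1/\pi)\le\sigma^2h^2$,
 or if one takes $\hS_\beta=\emptyset$ whenever selection fails.
\item Asymptotic normality: the law of $\sqrt n(\hb-\beta_0)$ is within total
 variation distance $\pi$ of $N(0,\sigma^2(\Sigma_X/n)^{-1})$, extended by
 zeros off $\cS_\beta$.
\end{enumerate}
\end{theorem}

\noindent
The original theorem asserts that a suitable estimator exists, and does not say
what is returned when selection fails. Returning no features, which Step~1 does
once $\lambda_1$ is raised enough, always gives its remainders with their
printed constants. The bounds involving $K_\pi$ cover every other choice.

Two differences from the printed conclusions remain, and
Section~\ref{sec:examples} shows that both are necessary. The printed MSE bound
divides $\sigma^2\tr(\Sigma_X^{-1})$ by $\tr(\hW)$, and the printed limit in
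point~1 is asserted without the condition $\pi\lambda_MK\to0$. This condition
holds if $\lambda_MK$ is bounded. For $m_V=0$ and $\lambda_2=1$, it holds as
soon as $\log(1+\lambda_MK)=o(\min\{h\lambda_1^2,h^{\eta-2\tau}\})$.

\section{Counterexamples}\label{sec:examples}

In each scenario $m_V=0$, $\sigma=1$, $\cM_\gamma=I_n$, $\cM_R=I_n/2$, and the
penalty is the lasso. The active columns are orthogonal with squared length
$n$, and their coefficients are at least one. Except in Scenario~4, $m_M=0$.
The printed conditions hold for large $n$ with $\lambda_1=n^{-1/3}$, $\tau=1/4$
and $\eta=1$, and the failures occur however the procedure is tuned.

Write $x_j$ for the columns of $X$ and $z_j=x_j^Ty/n$. If $m_M=0$ and Step~1 is
correct, its solution minimizes $\frac12\|y-X\beta\|_2^2+n\lambda\|\beta\|_1$
for some $\lambda$. Its active entries are then the $z_j$ soft-thresholded at
$\lambda$, and
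\begin{equation}\label{eq:kkt}
 \lambda<\min_{j\in\cS_\beta}|z_j|,\qquad
 \|X^T(y-X\check\beta)\|_\infty\le n\lambda .
\end{equation}

\subsection{Scenario 1: The Divisor in the MSE}

Take $p=p_0=\lfloor n/2\rfloor$. The printed point~1 forces $\pi\to0$. Since
$\lambda_M\ge\lambda_{M_s}=1/n$, it also forces the remainder in point~2 to
vanish. The printed leading term is at most $1/(2n)$, so the MSE would tend to
zero. But $\hb=\hb^{\,o}$ with probability at least $1-\pi$, and
$\|\hb^{\,o}-\beta_0\|_2^2\sim\chi^2_{p_0}/n$ tends to $1/2$ in probability.

\subsection{Scenario 2: The Limit of the Bias Bound}

Take $X^TX=nI_3$ and $\beta_0=(B_n,1,0)^T$. By \eqref{eq:kkt}, selection fails
whenever $|z_3|>|z_2|$. This event has a probability $q_n>0$ that does not
depend on $B_n$. With $B_n=1/q_n$ we get $\pi\|\beta_0\|_2^2\ge1$, so the
printed bound does not tend to zero.

\subsection{Scenario 3: The Inactive Columns}

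Take $\beta_0=(1,1,0)^T$, and let $u$ be orthogonal to $x_1$ and $x_2$ with
$\|u\|_2^2=n$. With probability tending to one, $z_1,z_2\in(0,2)$. If $x_3=nu$,
then \eqref{eq:kkt} requires $|u^T\epsilon|<2$, whose probability tends to zero.
So the column lengths must be controlled.

Now let $x_3=\alpha(x_1+x_2)+(1-2\alpha^2)^{1/2}u$ with $2\alpha=1-1/n$. Then
$\|x_3\|_2^2=n$ and $\|X_2^TMX_1G_1^{-1}\|_\infty=1-1/n<1$. Here \eqref{eq:kkt}
requires $(1-2\alpha^2)^{1/2}u^T\epsilon\le\lambda<2$, whose probability tends
to $1/2$. So the printed strict inequality must be understood with a uniform
margin, as in Condition~\ref{c2}(B).

\subsection{Scenario 4: Local and Global Trimming}

Take an intercept only, and one MSOM outlier with shift $\sqrt{\log n}$. The
printed condition on MSOM strength holds with $d_\phi=1/2$. The extreme clean
errors are asymptotic to $\pm\sqrt{2\log n}$. With probability tending to one,
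the outlying response therefore lies strictly between two others, and it has
the largest absolute residual for no value of $\beta$. Thus, under the printed
conditions, the minimizer in Theorem~\ref{t1} must be understood as local in
$\phi$ as well as in $\beta$.

\section{Final Remarks}\label{sec:final}

Selection in the doubly robust procedure reduces to one fact about penalized
least squares, in which the penalty enters only through two values of its
slope. Lemma~\ref{lem} is not specific to outliers, and it may shorten other
proofs for concave penalties.

Like the original theorem, ours concerns the existence of suitable local
minimizers. This is a weak notion of detection, which is why it needs no lower
bound on the mean shifts and allows bounded variance inflation. Showing that an
algorithm finds these minimizers is a different problem that needs further
assumptions; see \citet{fanxuezou2014} for uncontaminated data.

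\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Besides elementary properties of the Gaussian law, we use one outside fact: a
finite convex function on $\mathbb R^k$ is differentiable, and so has a unique
subgradient, at almost every point \citep[Theorems~25.1
and~25.5]{rockafellar1970}.

\begin{proof}[Proof of Lemma~\ref{lem}]
\emph{On the support.} Flatten the penalty on $[-d,d]$ by setting
\[
 \psi(u)=\tfrac12u^TGu+\sum_j\rho(\max\{|u_j|,d\}),\qquad
 f(a)=\max_u\{a^Tu-\psi(u)\}.
\]
The maximum is attained because $G$ is positive definite and $\rho\ge0$. The
function $f$ is finite and convex, and every maximizer is a subgradient of $f$
at $a$. Since $a=Z_1^Tz=G\widetilde\theta$ has a density, the corresponding
maximizer $\widehat u$ is almost surely unique.

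By concavity, the flattened penalty is $\rho'(d)$-Lipschitz in each coordinate.
At the optimum, no partial derivative of the quadratic part can exceed this
constant in absolute value, so
\begin{equation}\label{eq:grad}
 \|G(\widehat u-\widetilde\theta)\|_\infty\le\rho'(d).
\end{equation}
Hence $\|\widehat u-\widetilde\theta\|_\infty\le r$, and the hypothesis
$\min_j|\widetilde\theta_j|>d+r$ gives $\min_j|\widehat u_j|>d$. Near
$\widehat u$ the flattening thus has no effect, and
$Q(u,0)=\psi(u)-a^Tu+\frac12\|z\|_2^2$. So $\widehat u$ is a strict local
minimizer of $Q(\cdot,0)$.

\emph{Off the support.} The residual $z-Z_1\widetilde\theta$ is an orthogonal
projection of $\xi$. The entries of $Z_2^T(z-Z_1\widetilde\theta)$ are therefore
centered Gaussian with variance at most $s^2\ell^2$. Outside an event of the
stated probability, they are all below $\nu$ in absolute value. Then
\eqref{eq:grad} gives
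\[
 \|Z_2^T(z-Z_1\widehat u)\|_\infty
 <\nu+\|Z_2^TZ_1G^{-1}\|_\infty\,\rho'(d)=\rho'(0+).
\]
Choose $L$ strictly between the two ends of this inequality. For $(u,w)$ near
$(\widehat u,0)$ we have $\|Z_2^T(z-Z_1u)\|_\infty<L$ and
$\rho(|w_j|)\ge L|w_j|$. If $w\ne0$, it follows that
\[
 Q(u,w)-Q(u,0)\ge L\|w\|_1-w^TZ_2^T(z-Z_1u)>0 .
\]
The two parts together prove the lemma. If a block is empty, the corresponding
part is omitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Apply Lemma~\ref{lem} with
\[
 Z=M^{1/2}[X_1,X_2],\quad z=M^{1/2}y_\cH,\quad
 \theta=(\beta_0)_{\cS_\beta},\quad \rho=hR_{\lambda_1},\quad d=s_1/2 .
\]
The noise has covariance $\sigma^2MV$. By list~\ref{c2} we may take
$s^2=C\sigma^2$ and $\ell^2=C^2h$, and we have $r\le r_h$ and
$\nu\ge ch\lambda_1$. The exceptional event of the lemma thus has probability at
most $\exp(-\kappa h\lambda_1^2)$ for large $h$.

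The vector $\widetilde\theta-\theta$ is centered, Gaussian and non-degenerate,
with covariance at most
\[
 s^2G_1^{-1}\preceq C^2\sigma^2(\log h)\Sigma_X^{-1}
 \preceq c^{-1}C^2\sigma^2h^{-\eta}(\log h)I .
\]
It has $p_0\le h$ entries, so for large $h$,
\[
 \Pr(\|\widetilde\theta-\theta\|_\infty>r_h)
 \le2h\exp\{-\kappa h^{\eta-2\tau}(\log h)^{1/2}\}\le\exp(-h^{\eta-2\tau}).
\]
Off this event, $\min_j|\widetilde\theta_j|\ge s_1-r_h>d+r$, because
$s_1/r_h\to\infty$. The lemma now gives a strict local minimizer $\check\beta$
of $Q$ with support $\cS_\beta$ and $\|\check\beta-\beta_0\|_\infty\le2r_h$.

Let $\check\phi$ equal $y-X\check\beta$ on $\cS_\phi$ and zero elsewhere. Its
entries on $\cS_\phi$ are almost surely non-zero, since $\check\beta$ depends
only on $y_\cH$. As $k_n=m_M$, every feasible $\phi$ near $\check\phi$ has
support exactly $\cS_\phi$. For such $\phi$, the objective \eqref{eq:step1} is
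\[
 Q(\beta)+\tfrac12\sum_{i\in\cS_\phi}(\cM_R)_{ii}\,(y-X\beta-\phi)_i^2 ,
\]
of which $(\check\beta,\check\phi)$ is a strict local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The coordinates in $\cS_\phi$ enter \eqref{eq:step2} only through the terms
$g_i^2/\mu_i$, which are strictly minimized at zero. So restrict all vectors to
$\cH$, and let $D=\diag(\mu_i^{-1/2})_{i\in\cH}$. Half of \eqref{eq:step2} is
then the function $Q$ of Lemma~\ref{lem}, with $\rho=hR_{\lambda_2}/2$ and
\[
 Z=\begin{pmatrix}P\\ D\end{pmatrix},\qquad
 z=\begin{pmatrix}Py\\0\end{pmatrix}=Z\gamma+\xi,\qquad
 \xi=\begin{pmatrix}P\epsilon\\-D\gamma\end{pmatrix}.
\]
Take $J$ as the first block and $d=b/2$, so that $G=T$ and $Z_2^TZ_1=P_{J'J}$.
By list~\ref{c3} we may take $s=\sigma$ and $\ell^2=1+1/c$, and we have
$r\le b/2$ and $\nu\ge ch\lambda_2/2$. The exceptional event of the lemma has
probability at most $\exp(-\kappa h^2\lambda_2^2)$ for large $h$.

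It remains to bound the probability that $\min_i|\widetilde\theta_i|\le b$. The
vector
\[
 \widetilde\theta=T^{-1}P_{JJ}\gamma_J+T^{-1}(P\epsilon)_J
\]
is Gaussian, and it is non-degenerate because $(P\epsilon)_J$ has covariance
$\sigma^2P_{JJ}$. Since $T\succeq\diag(c+\mu_i^{-1})$, the coefficient of
$\gamma_i$ in $\widetilde\theta_i$ is
\[
 1-\frac{(T^{-1})_{ii}}{\mu_i}\ge1-\frac1{1+c\mu_i}\ge\frac{c^2}{1+c^2}.
\]
By independence, $\widetilde\theta_i$ has standard deviation at least
$\kappa\sqrt{\omega_i}$. Bounding its density by its maximum gives
$\Pr(|\widetilde\theta_i|\le b)\le b/(\kappa\sqrt{\omega_i})$. Summing over
$i\in J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $F=\{\hS\ne\cS\}$. A union bound gives $\pi\le\pi_1+\pi_2\to0$. Off $F$ we
have $\hb=\hb^{\,o}$, and the active part of $\hb^{\,o}-\beta_0$ is exactly
$N(0,\sigma^2\Sigma_X^{-1})$. This proves the oracle property and point~3, and
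also the rest if $\pi=0$. Assume $\pi>0$.

Put $Y=\|y_\cH\|_2^2$, so that $EY=K$. For $\alpha\in(0,1)$, let
$t=\alpha/(2\sigma^2\bar v)$ and $\alpha_i=2t\sigma^2v_i\le\alpha$. Using
$-\log(1-\alpha_i)\le\alpha_i/(1-\alpha_i)$,
\[
 \log Ee^{tY}=\sum_{i\in\cH}
 \Bigl\{\frac{t(Ey_i)^2}{1-\alpha_i}-\frac12\log(1-\alpha_i)\Bigr\}
 \le\frac{tK}{1-\alpha}.
\]
Jensen's inequality gives $\pi\exp\{tE(Y\mid F)\}\le Ee^{tY}$, and therefore
\begin{equation}\label{eq:cond}
 E(Y\mid F)\le\inf_{0<\alpha<1}
 \Bigl\{\frac K{1-\alpha}+\frac{2\sigma^2\bar v\log(1/\pi)}\alpha\Bigr\}=K_\pi .
\end{equation}
For any matrix $B$, the squared spectral norm of $(B^TB)^+B^T$ is
$\Lambda_{\max}\{(B^TB)^+\}$. All weights are at most one and vanish off $\cH$,
so
\begin{equation}\label{eq:norms}
 \|\hb\|_2^2\le\lambda_MY,\qquad \|\hb^{\,o}\|_2^2\le\lambda_MY,\qquad
 \|\beta_0\|_2^2\le\lambda_{M_s}\|X_\cH\beta_0\|_2^2 .
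\end{equation}

\emph{Point 1.} We have $E\hb-\beta_0=\pi E(\hb-\hb^{\,o}\mid F)$. By
\eqref{eq:cond} and \eqref{eq:norms}, its squared length is at most
$4\pi^2\lambda_MK_\pi$. Since $\sigma^2\bar v\le K$,
\[
 2\pi K_\pi/K\le2\pi\{1+\sqrt{2\log(1/\pi)}\}^2\to0,
\]
which gives the second inequality. The statement about the limit follows from
$\|\beta_0\|_2^2\le\lambda_MK$.

\emph{Point 2.} Splitting the expectation according to $F$,
\[
 E\|\hb-\beta_0\|_2^2\le\sigma^2\tr(\Sigma_X^{-1})
 +\pi E(\|\hb-\beta_0\|_2^2\mid F).
\]
By \eqref{eq:norms}, Cauchy--Schwarz and \eqref{eq:cond}, the conditional
expectation is at most
$(\lambda_M+\lambda_{M_s})(K_\pi+\|X_\cH\beta_0\|_2^2)$. The second factor is at
most $2K_\pi$, which proves the general bound. If
$12\bar vK\log(1/\pi)\le\sigma^2h^2$, then $K\ge\sigma^2h$ yields
$K_\pi-K\le(2/\sqrt6+1/6)\sigma^2h\le\sigma^2\tr(V)$, and that factor is at most
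$2K$. Finally, if $\hb=0$ on $F$, the conditional expectation is
$\|\beta_0\|_2^2\le\lambda_{M_s}K$.
\end{proof}

\section*{Appendix B: Technical Details}

Nothing in this appendix is used in the proofs above.

\subsection*{B.1 Comparison with the Printed Conditions}

Our lists~\ref{c1} and~\ref{c2} follow from lists~1 and~2 of
\citet{insolia2021} under the following conventions.
\begin{enumerate}
\item The rates for $\lambda_1$ and $p$ in their Theorem~1 are in force. Their
 Theorem~3 relies on that theorem but does not repeat them.
\item The penalty is parametrized by its slope at zero, the columns have length
 $O(\sqrt h)$, and the strict inequality in their Condition~2(B) holds with a
 uniform margin. Such conventions are explicit in \citet{fanlv2011}, and
 Scenario~3 shows that the last two cannot be omitted.
\item The proxies are diagonal, like the matrices they stand for, and are linked
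 by $\cM_R=(I_n+\cM_\gamma)^{-1}$ as in \citet{fanli2012}. The printed
 Condition~2(C) says that $\omega_i/c_1\le\mu_i\le c_1\omega_i\log h$ on $J$ and
 $\mu_i=1$ elsewhere, which then gives our Condition~\ref{c2}(C).
\item The factor $n^\tau$ in the signal condition is read as $h^\tau$, in line
 with their remark that this condition involves only the units in $\cH$. The two
 are equivalent when $m_M/n$ stays away from one.
\end{enumerate}
We do not use their conditions on $R''_\lambda$, their other eigenvalue bounds,
or their Condition~2(D).

List~\ref{c3} is a repaired version of their list~3, with $b$ in the role of
$\sqrt h\,b_0^*$. Besides removing $h^{-1}$ and the bounds on the $\omega_i$, we
build $T$ from the proxy, as \citet{fanli2012} do, state the bound on $T^{-1}$
directly in terms of $b$, and measure the rows of $P_{J'J}T^{-1}$ in the $L_1$
norm. The original conditions on the event
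$\{\min_{i\in J}|\gamma_i|\ge b\}$, under which the errors are no longer
Gaussian. Our Condition~\ref{c3}(B) instead makes the probability of this event
tend to one. By Proposition~\ref{prop:void}, these changes concern only cases in
which the printed hypotheses fail.

To see that our lists admit both kinds of outliers, let $p_0$ be fixed,
$s_1\ge1$ and $\log p=o(\sqrt h)$. Let $X_\cH$ have bounded entries with
$\Lambda_{\min}(X_1^TX_1)\ge h/2$, and let $\omega_i=9$ on $m_V=o(h/\log h)$
units. Use $\cM_R=I_n$, $\cM_\gamma=(\log n)I_n$ and SCAD, whose derivative
vanishes on $[a\lambda,\infty)$ for a constant $a>2$. With
$\lambda_1=h^{-1/4}$, $\lambda_2=(\log h)/h$ and $b=2a\lambda_2$, both
derivatives in the lists are eventually zero, and
$\Lambda_{\min}(P_{JJ})\ge1-O(m_V/h)$. All conditions then hold with $\eta=1$,
whatever the MSOM outliers are.

\subsection*{B.2 Weights Estimation}

For $m_V>0$, Theorem~\ref{t3} uses the population weights at the true model, and
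we do not claim its moment bounds for REMLE weights. The normal limit, however,
does not depend on the weights when the VIOM outliers have little leverage. Let
$a_i^T$ be the rows of $X_1\Sigma_X^{-1/2}$, and assume that
$\Delta=\sum_{i\in J}\|a_i\|_2\sqrt{v_i}\to0$. On $\{\hS=\cS\}$, use any
data-dependent weights $\widehat w_i\in[0,1]$ for $i\in J$. Put
$\delta_i=\widehat w_i-1/v_i$ and $e=y_\cH-X_\cH\hb^{\,o}$. Since $X_1^TWe=0$,
on this event
\[
 \Sigma_X^{1/2}(\hb-\hb^{\,o})_{\cS_\beta}
 =\Bigl(I+\sum_{i\in J}\delta_ia_ia_i^T\Bigr)^{-1}\sum_{i\in J}\delta_ia_ie_i .
\]
Here $|\delta_i|\le1$, $\sum_{i\in J}\|a_i\|_2^2\le\Delta^2$ and
$Ee_i^2\le\sigma^2v_i$. The right-hand side thus has length at most
$\sum_{i\in J}\|a_i\|_2|e_i|/(1-\Delta^2)$, whose mean is at most
$\sigma\Delta/(1-\Delta^2)\to0$. After standardization, $\hb$ therefore differs
from the Gaussian oracle by a term that tends to zero in probability.

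\end{document}
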